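# CONVERSE AND ACHIEVABILITY BOUNDS TO ALL ORDERS FOR APPROXIMATE DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, to every order in the dimension $M$, the least mean squared error $\mathcal V_M(\Delta_2)$ of additive noise that is $(\epsilon,\delta)$-differentially private for all queries of $\ell_2$ sensitivity $\Delta_2$. Three terms of its expansion were known, under two restrictions on the privacy budget. For every $\epsilon>0$ and $0<\delta<1$, we give a recursion for coefficients $\alpha_k$ and prove that

$$\Big|\mathcal V_M(\Delta_2)-M\Delta_2^2\sum_{k<N}\frac{\alpha_k}{M^k}\Big|\le M\Delta_2^2\Big(\frac{KN}{M}\Big)^N\qquad(M\ge2,\ N\ge1),$$

where $K$ depends only on $(\epsilon,\delta)$. Taking $N$ proportional to $M$ reduces the gap between converse and achievability from $O(\Delta_2^2M^{-2})$ to $O(\Delta_2^2e^{-cM})$. A radial staircase with variable step widths attains the upper bound. For almost every budget at which Gaussian noise is first-order optimal, we also prove that the series diverges factorially, and that generalized gamma noise with shape parameters in a compact set misses the optimum by at least a constant times $\Delta_2^2M^{-2}$.

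## 1 INTRODUCTION

Adding noise $Z\sim P$ to a query answer in $\mathbb R^M$ is $(\epsilon,\delta)$-differentially private (Dwork et al., 2006) for all queries of $\ell_2$ sensitivity $\Delta_2$ precisely when $P$ is feasible for

$$\inf_P\ \mathbb E\|Z\|_2^2\quad\text{subject to}\quad D_\epsilon(P\|P_h)\le\delta\quad\text{whenever }\|h\|_2\le\Delta_2.\tag{1}$$

Here $P_h$ is the law of $Z+h$, and $D_\epsilon(P\|P')=\sup_S\{P(S)-e^\epsilon P'(S)\}$.

**Definition 1 (Optimal error).** The value of (1) is denoted by $\mathcal V_M(\Delta_2)$.

Wei et al. (2026) proved that Gaussian noise is optimal to first order as $M\to\infty$ when $\delta$ is below a threshold. Anonymous (2026) found the next two terms of $\mathcal V_M$ and attained them with generalized gamma noise. That theorem has remainder $O(M^{-2})$, and it needs a shape condition that fails at ordinary budgets such as $(3,10^{-5})$. It leaves two questions. **Q1:** Does the expansion continue, and how accurately does it determine the optimum? **Q2:** Which noise attains the later terms?

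Section 3 defines coefficients $\alpha_k=\alpha_k(\epsilon,\delta)$. Put

$$A_{M,N}=M\Delta_2^2\sum_{k<N}\alpha_kM^{-k},\qquad R_{M,N}=M\Delta_2^2(KN/M)^N.$$

For **Q1** we prove two bounds. They hold at every budget and allow the order $N$ to grow linearly with $M$.

- A **converse** bound: all feasible noise has mean squared error (MSE) at least $A_{M,N}-R_{M,N}$ (Theorem 2).
- An **achievability** bound: some feasible noise has MSE at most $A_{M,N}+R_{M,N}$ (Theorem 3).

The case $N=3$ already settles the $1/M$ coefficient left open by Anonymous (2026) (Corollary 2). Theorem 4 shows that the growth of the remainder in $N$ is sharp up to the constant $K$.

For **Q2**, Algorithm 1 builds the noise by iterating the threshold function used in the converse. Theorem 5 shows that generalized gamma noise typically fails at the first new term.

## 2 PRELIMINARIES

Rescaling gives $\mathcal V_M(\Delta_2)=\Delta_2^2\mathcal V_M(1)$, so all proofs take $\Delta_2=1$. We write $\eta=1/M$ and call $V=\eta\|Z\|_2^2$ the energy. The standard normal distribution function and density are $\Phi$ and $\phi$.

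### 2.1 The Gaussian profile

Let

$$j(v,t)=\Phi\Big(\frac{\frac12-t}{\sqrt v}\Big)-e^\epsilon\Phi\Big(\frac{-\frac12-t}{\sqrt v}\Big),\qquad g(v)=j(v,\epsilon v).\tag{2}$$

The noise $\mathcal N(0,v\mathbf I_M)$ is feasible if and only if $g(v)\le\delta$ (Balle & Wang, 2018). With $Q(v)=\epsilon^2v^2+3v-\frac14$, differentiation gives

$$j_t=\frac{e^{\epsilon-t/v}-1}{\sqrt v}\,\phi\Big(\frac{\frac12-t}{\sqrt v}\Big),\qquad j_{tt}(v,\epsilon v)=2g'(v)<0,\qquad \frac{g''}{g'}=-\frac{Q}{2v^2}.\tag{3}$$

Thus $g$ decreases from $1$ to $0$. It is strictly concave before the positive root $v_c$ of $Q$ and strictly convex after it. Let $v_0$ solve $g(v_0)=\delta$.

The intercept $g(v)-vg'(v)$ increases from $1$ on $(0,v_c)$ and then decreases to $0$. It therefore equals $1$ at a unique $v_{\tan}>v_c$. Set

$$\delta_{\tan}=g(v_{\tan}),\qquad v_*=\max\{v_0,v_{\tan}\},\qquad\lambda_*=-1/g'(v_*).$$

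For $\lambda$ near $\lambda_*$, let $v_\lambda$ be the root of $\lambda g'(v)=-1$ near $v_*$. It increases with $\lambda$.

### 2.2 Spherical noise

A uniformly random rotation of the noise preserves its MSE and its feasibility (Wei et al., 2026, Lemma 3.3). The converse may therefore assume spherical symmetry.

Let $U$ be uniform on the unit sphere of $\mathbb R^M$. For $|y|<\sqrt M$, the distribution function of $\sqrt M U_1$ is $H_M(y)=\frac12+\omega_MG(y,1/M)$, where

$$\omega_M=\sqrt{\frac2M}\frac{\Gamma(M/2)}{\Gamma((M-1)/2)},\qquad G(y,\eta)=\frac1{\sqrt{2\pi}}\int_0^y(1-\eta s^2)^{\frac{1-3\eta}{2\eta}}\,ds.\tag{4}$$

The function $G$ is holomorphic for $|\eta y^2|<1$. Hats will denote formal power series in $\eta$. With $B_{2k}$ the Bernoulli numbers, the series of $H_M$ is

$$\hat H=\tfrac12+(1-\eta)e^{\hat\mu}G,\qquad\hat\mu=\sum_{k\ge1}\frac{(4^k-1)B_{2k}}{2k(2k-1)}\eta^{2k-1}.\tag{5}$$

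### 2.3 The three-term expansion

**Theorem 1 (Anonymous, 2026, Corollary 1).** *Suppose that $\delta<\delta_{\tan}$ and that the shape condition (Assumption 2 of that paper) holds. Then*

$$\mathcal V_M(1)=Mv_0-C(\epsilon,\delta)+J(\epsilon,\delta)/M+O(M^{-2}).$$

Here $C=\frac12(2\epsilon v_0-\sqrt{Q(v_0)})^2$, and $J$ is an explicit rational function of $\epsilon$, $v_0$ and $\sqrt{Q(v_0)}$. Both are analytic for $\epsilon>0$ and $v_0>v_c$. The two hypotheses hold on a neighborhood of $(\epsilon,\delta)=(1,10^{-5})$. Among our proofs, only that of Corollary 2 uses Theorem 1.

## 3 CONVERSE AND ACHIEVABILITY BOUNDS

A threshold function $t$ determines a map $T(x)=x+2\eta t(x)$ and an event

$$S_t=\{z:z_1<\tfrac12-t(\eta\|z\|^2)\}=\{z:\eta\|z-e_1\|^2>T(\eta\|z\|^2)\}.$$

For $Y=\sqrt{Mv}\,U$, put $m[t](v)=\Pr(Y\in S_t)-e^\epsilon\Pr(Y+e_1\in S_t)$. Feasible spherical noise satisfies $\mathbb E\,m[t](V)\le\delta$. Define

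$$\mathcal E_H[t](x)=T(x)+\lambda\left\{H\Big(\frac{\frac12-t(T(x))}{\sqrt{T(x)}}\Big)-e^\epsilon H\Big(\frac{-\frac12-t(x)}{\sqrt{T(x)}}\Big)\right\}.\tag{6}$$

Suppose $T$ is an increasing bijection of $\mathbb R$ and $v=T(x)>0$. Then $Y+e_1\in S_t$ means $v+\eta(2Y_1+1)<x$, that is, $Y_1<-\frac12-t(x)$. Hence

$$v+\lambda m[t](v)=\mathcal E_{H_M}[t](x).\tag{7}$$

We want this quantity to be constant near $v_*$, so we solve the *contact equation*

$$\mathcal E_{\hat H}[\hat t\,]=\hat\kappa,\qquad\hat t=\sum_kt_k(x,\lambda)\eta^k,\qquad\hat\kappa=\sum_k\kappa_k(\lambda)\eta^k.\tag{8}$$

At order zero we take the critical branch of Anonymous (2026). This is the analytic solution of $x+\lambda j(x,t_0)=\kappa_0$ with

$$\kappa_0=v_\lambda+\lambda g(v_\lambda),\qquad t_0=\epsilon x-(x-v_\lambda)a(x),\qquad a(v_\lambda)=\frac{\sqrt{Q(v_\lambda)}}{2v_\lambda}.\tag{9}$$

The function $D(x)=\lambda j_t(x,t_0(x))$ has a simple zero at $v_\lambda$ (Lemma 1). Let a superscript $[N]$ denote truncation to the powers below $\eta^N$, and let $F_k$ be the coefficient of $\eta^k$ in $\mathcal E_{\hat H}[t^{[k]}]$. Order $k\ge1$ of (8) reads $Dt_k+F_k=\kappa_k$. Its only solution without a pole is

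$$\kappa_k=F_k(v_\lambda),\qquad t_k=\frac{F_k(v_\lambda)-F_k}{D}.\tag{10}$$

**Definition 2 (Coefficients).** For $\delta\le\delta_{\tan}$, let $\hat\lambda^{s}$ solve $\partial_\lambda\hat\kappa=\delta$. For $\delta\ge\delta_{\tan}$, let $\hat\lambda^{a}$ solve $\hat\kappa=\lambda$. Each is a formal series with constant term $\lambda_*$. Let $\hat\lambda$ be the one that is defined, or the lexicographically larger one if $\delta=\delta_{\tan}$. Then

$$\hat\alpha=\sum_k\alpha_k\eta^k:=\hat\kappa(\hat\lambda)-\delta\hat\lambda.\tag{11}$$

For example, let $\delta<\delta_{\tan}$, evaluate at $\lambda_*$, and put $\lambda_1=-\kappa_1'/\kappa_0''$. Then $\alpha_0=v_0$, $\alpha_1=\kappa_1$, and

$$\alpha_2=\kappa_2+\tfrac12\kappa_1'\lambda_1,\qquad\alpha_3=\kappa_3+\kappa_2'\lambda_1+\tfrac12\kappa_1''\lambda_1^2+\tfrac16\kappa_0'''\lambda_1^3.$$

### 3.1 Converse bound

**Theorem 2 (Converse bound).** *For every $\epsilon>0$ and $0<\delta<1$ there are $K,c,M_0>0$ such that*

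$$\mathcal V_M(\Delta_2)\ge A_{M,N}-R_{M,N}\qquad(M\ge M_0,\ 1\le N\le cM).$$

*Proof sketch.* The complete proof is in Appendices A and B.

**Step 1 (Growth of the recursion, Lemma 1).** Cauchy estimates on shrinking discs give $|t_k|,|\kappa_k|\le(Kk)^k$. The truncations therefore solve (8) up to $(KN/M)^N$ on a fixed interval.

**Step 2 (Dual value, Lemma 2).** Maximizing $\kappa^{[N]}-\lambda\delta$ subject to $\kappa^{[N]}\le\lambda$ gives $\alpha^{[N]}$ to the same accuracy. The constraint comes from noise placed at the origin.

**Step 3 (Global certificate, Lemma 3).** We join $t^{[N]}$ to the Gaussian threshold $\epsilon x$ with an exponentially growing weight. The join has an exponentially small cost, and weak duality gives the bound. □

### 3.2 The variable-step staircase mechanism

Fix the small number $r>0$ and the interval $I$ around $\lambda_*$ chosen in Appendix A. They depend only on $(\epsilon,\delta)$. Write $[\lambda_-,\lambda_+]=\{\lambda\in I:\kappa^{[N]}(\lambda)\le\lambda\}$ and $L=\lfloor rM/(\epsilon v_*)\rfloor$.

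**Definition 3 (Staircase noise).** For $\lambda\in I$, define points $x_0,\dots,x_L$ and probabilities $\pi_0,\dots,\pi_L$ by

$$x_0=v_*-r,\qquad x_{n+1}=x_n+2\eta\,t^{[N]}(x_n,\lambda),\qquad\pi_n\propto e^{-n\epsilon}x_n^{M/2}.\tag{12}$$

Let $\mathcal B_n$ be the centered closed ball of radius $\sqrt{Mx_n}$. Set $P_\lambda=\sum_n\pi_n\,\mathrm{Unif}(\mathcal B_n)$ and

$$d(\lambda)=\pi_L+\sum_{n<L}\pi_n\frac{|\mathcal B_n\setminus(\mathcal B_{n+1}+e_1)|}{|\mathcal B_n|}.\tag{13}$$

**Algorithm 1 (Variable-step staircase of order $N$).**

1. Compute $t^{[N]}$ and $\kappa^{[N]}$ from (9) and (10).
2. If $d(\lambda_-)>\delta$, find $\lambda\in[\lambda_-,\lambda_+]$ with $d(\lambda)=\delta$. Otherwise take $\lambda=\lambda_-$.
3. With probability $\xi=(\delta-d(\lambda))/(1-d(\lambda))$, set $Z=0$. Otherwise draw $Z\sim P_\lambda$.
4. Add $\Delta_2Z$ to the query answer.

For $\delta<\delta_{\tan}$ and large $M$, one has $\xi=0$.

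### 3.3 Achievability bound

**Theorem 3 (Achievability bound).** *For every $\epsilon>0$ and $0<\delta<1$ there are $K,c,M_0>0$ with the following property. For $M\ge M_0$ and $1\le N\le cM$, Algorithm 1 is well defined, its noise is feasible for (1), and its MSE is at most $A_{M,N}+R_{M,N}$.*

*Proof sketch.* The complete proof is in Appendix C. Comparing each ball with a shift of the next one bounds the divergence by $d(\lambda)$. The weights concentrate exponentially at $v_\lambda$, where the contact equation holds. Since the points $x_n$ form an orbit of $T$, the mass of $S_t$ equals $d(\lambda)$ up to two end terms. Thus weak duality is tight to the stated accuracy. □

**Corollary 1 (Complete expansion).** *For every $\epsilon>0$ and $0<\delta<1$ there is $K$ such that*

$$|\mathcal V_M(\Delta_2)-A_{M,N}|\le M\Delta_2^2(KN/M)^N\qquad(M\ge2,\ N\ge1).\tag{14}$$

*There are also $c,c'>0$ such that, for $N=\lfloor cM\rfloor$, both $A_{M,N}$ and the MSE of Algorithm 1 equal $\mathcal V_M(\Delta_2)+O(\Delta_2^2e^{-c'M})$.*

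*Proof.* Theorems 2 and 3 cover $M\ge M_0$ and $N\le cM$. In all other cases $N/M\ge\min\{c,1/M_0\}$. There (14) holds after enlarging $K$, because $0\le\mathcal V_M(1)\le Mv_0$ and $|\alpha_k|\le(K_0k)^k$ for $k\ge1$ (Lemma 2). For the second claim, take $c\le1/(eK)$, so that $(KN/M)^N\le e^{-N}$. □

**Corollary 2 (The shape condition is unnecessary).** *For every $\epsilon>0$ and $\delta<\delta_{\tan}$,*

$$\mathcal V_M(1)=Mv_0-C(\epsilon,\delta)+\frac{J(\epsilon,\delta)}M+\frac{\alpha_3}{M^2}+O(M^{-3}).$$

*Proof.* Theorem 1 and (14) give $\alpha_1=-C$ and $\alpha_2=J$ on a nonempty open set. By Lemma 2, both sides extend analytically to the connected set $\{\epsilon>0,\ v_0>v_c\}$. The identity theorem finishes the proof. □

### 3.4 Sharpness

Here "almost every" refers to Lebesgue measure on $\{(\epsilon,\delta):\epsilon>0,\ 0<\delta<\delta_{\tan}(\epsilon)\}$.

**Theorem 4 (Factorial divergence).** *For almost every budget, $\limsup_k|\alpha_k|^{1/k}/k>0$.*

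At these budgets the series diverges for every $M$. Moreover, $K$ in (14) cannot be replaced by a sequence $K_N\to0$, since letting $M\to\infty$ would give $|\alpha_N|\le(K_NN)^N$.

Generalized gamma noise of shape $(\rho,p)$ has density proportional to $\|z\|^{(\rho-1)M}e^{-\beta\|z\|^p}$ for some $\beta>0$.

**Theorem 5 (Limit of generalized gamma noise).** *For almost every budget and every compact $\mathcal K\subset(0,1]\times(0,\infty)$, there is $c>0$ with the following property. For large $M$, all feasible generalized gamma noise with shape in $\mathcal K$ has MSE at least $\mathcal V_M(\Delta_2)+c\Delta_2^2M^{-2}$.*

The $O(M^{-2})$ optimality gap of the mechanism of Anonymous (2026) is therefore typically of exactly that order. Algorithm 1 with $N=4$ has gap $O(M^{-3})$. Appendices D and E prove the two theorems.

## 4 RELATED WORK

**Noise under $\ell_2$ sensitivity.** Generalized gamma noise (Wei et al., 2026) includes the Gaussian mechanism and the $\ell_2$ mechanism of Joseph et al. (2025). The closest work is Anonymous (2026). From it we take the dual certificate based on one threshold event, the branch (9), and the division by $D$, which that paper carries out at orders one and two. We add bounds uniform in the order, the exponential join, a mechanism that matches the certificate without a separate expansion, and the two sharpness theorems.

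**Staircases and atoms.** Staircases with a fixed period are optimal under pure differential privacy (Geng & Viswanath, 2016; Kulesza et al., 2025; Melbourne et al., 2026). Definition 3 keeps their geometric weights and lets the dual problem set the widths. An atom at the origin appears in the scalar $(0,\delta)$ solution of Geng et al. (2019).

**Divergent series.** Iterating on shrinking complex domains to reach exponential accuracy is a method of Neishtadt (1984). Choosing a parameter to remove a pole at each order is familiar from singularly perturbed differential equations (Canalis-Durand et al., 2000). Passing from one divergent example to generic divergence by potential theory follows Pérez-Marco (2003), who builds on work of Ilyashenko.

## 5 DISCUSSION AND LIMITATIONS

The results concern one release with data-independent additive noise and a fixed budget. We do not compute $K$, $c$, $r$ or $M_0$, and we report no numerical experiments. The gain over generalized gamma noise is of order $M^{-2}$, so its interest is mainly theoretical. Theorem 4 shows that the form of (14) is sharp, but it gives no lower bound on the gap of Algorithm 1. We do not know whether the exceptional sets in Theorems 4 and 5 are empty.

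## 6 CONCLUSION

At every budget with $\epsilon>0$ and $0<\delta<1$, the optimal error has a complete expansion in $1/M$. Although the series typically diverges, a suitable truncation gives the optimum with exponentially small error. The same recursion produces a mechanism with this accuracy.

## REFERENCES

Anonymous. Converse and achievability bounds on error of approximate differential privacy. Submission to ICLR 2027, 2026.

B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. *ICML*, 2018.

M. Canalis-Durand, J.-P. Ramis, R. Schäfke, and Y. Sibuya. Gevrey solutions of singularly perturbed differential equations. *J. Reine Angew. Math.*, 518, 2000.

C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*, 2006.

Q. Geng, W. Ding, R. Guo, and S. Kumar. Optimal noise-adding mechanism in additive differential privacy. *AISTATS*, 2019.

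Q. Geng and P. Viswanath. The optimal noise-adding mechanism in differential privacy. *IEEE Trans. Inf. Theory*, 62(2), 2016.

M. Joseph, A. Kulesza, and A. Yu. Approximate differential privacy of the $\ell_2$ mechanism. *ICML*, 2025.

A. Kulesza, A. T. Suresh, and Y. Wang. General staircase mechanisms for optimal differential privacy. *AISTATS*, 2025.

J. Melbourne, M. Diaz, and S. Asoodeh. Optimality of staircase mechanisms for vector queries under differential privacy. arXiv:2601.14597, 2026.

A. I. Neishtadt. The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.*, 48, 1984.

F. Olver, D. Lozier, R. Boisvert, and C. Clark. *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

R. Pérez-Marco. Convergence or generic divergence of the Birkhoff normal form. *Ann. of Math.*, 157, 2003.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

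Y. Wei, A. Bienstock, and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. *ICML*, 2026. arXiv:2606.08681.

# APPENDIX

Appendices A and B also allow $\epsilon=0$, a case needed in Appendix D. The constants $K,c,M_0$ may change from line to line. They, and all implied constants, are independent of $M$, $N$ and $\lambda$. We always assume $M\ge M_0$ and $N\le cM$.

A quantity is *negligible* if its modulus is at most $(KN/M)^N$, and $\approx$ denotes equality up to a negligible term. Exponentially small terms are negligible, since $e^{-cM}\le(N/(cM))^N$.

## A UNIFORM ANALYTIC ESTIMATES

### A.1 Truncated series

Call a series $\sum b_k\eta^k$ *Gevrey* if $|b_k|\le(Kk)^k$ for $k\ge1$. We use two facts.

**(G1)** For a Gevrey series and fixed $l\ge1$, we have $\sum_{l\le k<N}|b_k\eta^k|=O(|\eta|^l)$ on $|\eta|\le1/(2KN)$, uniformly in $N$. Indeed, the $k$th term is at most $(Kk|\eta|)^l2^{l-k}$.

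**(G2)** Suppose a function is holomorphic and bounded by $K$ on $|\eta|<c/N$. By Cauchy's estimate, its $k$th Taylor coefficient is at most $K(N/c)^k$. Its Taylor remainder of order $N$ is therefore at most $2K(N|\eta|/c)^N$ on $|\eta|\le c/(2N)$.

Write $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+\vartheta(x)}$. The duplication formula gives

$$\omega_M=(1-\eta)e^{2\vartheta(M/2)-\vartheta(M)}.$$

For $x>0$, the error in truncating Stirling's series $\vartheta(x)\sim\sum_k\frac{B_{2k}}{2k(2k-1)}x^{1-2k}$ is at most the first omitted term in modulus (Olver et al., 2010, §5.11). Also $2\le(2\pi)^{2k}|B_{2k}|/(2k)!\le4$, so $\hat\mu$ is Gevrey.

Set $H_{(N)}=\frac12+(1-\eta)e^{\mu^{[N]}}G$. For bounded complex $y$ and $|\eta|<c/N$, this function is holomorphic and equals $\Phi+O(\eta)$ by (G1). It agrees with $\hat H$ modulo $\eta^N$. At $\eta=1/M$ and bounded real $y$, we have $H_{(N)}\approx H_M$.

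### A.2 The contact equation

**Lemma 1 (Gevrey solution).** *Let $\epsilon\ge0$, let $v_*$ be any number above $v_c$, and put $\lambda_*=-1/g'(v_*)$. For every small $r>0$, the functions in (9) and (10) are holomorphic for $|x-v_*|<4r$ and parameters in a complex neighborhood of $(\epsilon,\lambda_*)$. On this set, $|t_k|,|\kappa_k|\le(Kk)^k$ for $k\ge1$.*

*Proof.* Since $j_t(x,\epsilon x)=0$ and $1+\lambda g'(v_\lambda)=0$, the quotient

$$\frac{x+\lambda j(x,\epsilon x-(x-v_\lambda)a)-\kappa_0}{(x-v_\lambda)^2}$$

is holomorphic. By (3), it equals $Q(v_\lambda)/(4v_\lambda^2)-a^2$ at $x=v_\lambda$. The implicit function theorem gives (9), and (3) gives $D(v_\lambda)=0$ and $D'(v_\lambda)=2a(v_\lambda)\ne0$.

Choose $r<v_*/6$ and the parameter neighborhood so that $|v_\lambda-v_*|\le r/4$, and so that $t_0$ and $(x-v_\lambda)/D$ are holomorphic and bounded on $|x-v_*|<6r$. Let $\|\cdot\|_s$ be the supremum norm on $|x-v_*|<s$, and put $\Lambda F=(F(v_\lambda)-F)/D$. The maximum principle gives $K_1\ge1$ with

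$$\|\Lambda F\|_s\le K_1\|F\|_s\qquad(4r\le s\le5r).$$

Fix $k\ge1$, let $\eta$ be complex with $|\eta|<c/k$, and define

$$\mathcal F[u]=\mathcal E_{H_{(k+1)}}[t_0+u]-\kappa_0-Du.$$

Suppose $\|u\|_s\le b\le1$ with $4r+r/k\le s\le5r$. Put $t=t_0+u$ and let $|x-v_*|<s-r/k$. For small $c$ we have $|T(x)-x|\le K|\eta|\le r/(2k)$. Cauchy's estimate for $t'$ then gives $|t(T(x))-t(x)|\le Kk|\eta|$.

Consequently, replacing $t(T(x))$, $T(x)$ and $H_{(k+1)}$ in (6) by $t(x)$, $x$ and $\Phi$ changes its value by $O(k|\eta|)$. After this replacement its value is $x+\lambda j(x,t_0+u)=\kappa_0+Du+O(b^2)$. Hence

$$\|\mathcal F[u]\|_{s-r/k}\le K_2(b^2+c),\tag{15}$$

where $K_2\ge1$ is independent of $k$, $b$ and small $c$.

Take $b=1/(2K_1K_2)$ and $c\le b^2$. The iterates $u_0=0$, $u_{n+1}=\Lambda\mathcal F[u_n]$ then satisfy $\|u_n\|_{5r-nr/k}\le b$ for $n\le k$. They are jointly holomorphic in $x$, $\eta$ and the parameters.

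The part of $\mathcal F$ that is linear in $u$ vanishes at $\eta=0$. So two arguments that are $O(\eta)$ and agree modulo $\eta^{n+1}$ have images that agree modulo $\eta^{n+2}$. By (8),

$$\mathcal F[\hat t-t_0]\equiv\hat\kappa-\kappa_0-D(\hat t-t_0)\pmod{\eta^{k+1}}.$$

Induction gives $u_n\equiv\hat t-t_0$ modulo $\eta^{n+1}$ for $n\le k$. Thus $t_k$ and $\kappa_k$ are the $k$th Taylor coefficients of the bounded functions $u_k$ and $\mathcal F[u_{k-1}](v_\lambda)$. Fact (G2) gives the bounds. □

From now on, $t=t^{[N]}$ and $\kappa=\kappa^{[N]}$. By (G1) and Cauchy's estimate, $t=t_0+O(\eta)$ and $\kappa=\kappa_0+O(\eta)$ for $|\eta|<c/N$. The same holds for any fixed derivative on smaller sets.

For $|x-v_*|\le3r$, the function $\mathcal E_{H_{(N)}}[t](x)-\kappa$ is bounded on $|\eta|<c/N$ and vanishes to order $N$ at $\eta=0$. By (G2), at real $x$ and $\eta=1/M$,

$$\mathcal E_{H_M}[t](x)\approx\kappa\qquad(|x-v_*|\le3r).\tag{16}$$

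We take $r$ small enough that $a(x)\ge c$ on this interval. When $\epsilon>0$, we also require $|t_0/(\epsilon v_*)-1|\le1/20$ there.

### A.3 The dual value

Return to $v_*=\max\{v_0,v_{\tan}\}$. From (9),

$$\kappa_0'=g(v_\lambda)\in(0,1),\qquad\kappa_0''<0,\qquad\kappa_0-\lambda=\lambda\{g(v_\lambda)-v_\lambda g'(v_\lambda)-1\}.$$

Let $I$ be a small compact interval centered at $\lambda_*$. We require $v_\lambda>v_{\tan}$ on $I$ if $\delta<\delta_{\tan}$, and $g(v_\lambda)<\delta$ on $I$ if $\delta>\delta_{\tan}$. For large $M$, the function $\kappa$ is strictly concave on $I$, and $\kappa-\lambda$ is strictly decreasing. The interval $[\lambda_-,\lambda_+]$ of Section 3.2 therefore has these properties:

- $\lambda_+=\max I$ and $g(v_{\lambda_+})<\delta$.
- If $\delta<\delta_{\tan}$, then $\lambda_-=\min I$ and $g(v_{\lambda_-})>\delta$.
- If $\delta\ge\delta_{\tan}$, then $\kappa(\lambda_-)=\lambda_-$.

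Define

$$W=\max_{\lambda_-\le\lambda\le\lambda_+}\{\kappa(\lambda)-\lambda\delta\}.\tag{17}$$

Let $\Omega=\{(\epsilon,v):\epsilon\ge0,\ v>v_c(\epsilon)\}$. On $\Omega$, let $\alpha_k^s(\epsilon,v)$ be the coefficients in (11) computed with $v_*=v$, $\delta=g(v)$ and $\hat\lambda=\hat\lambda^s$. They equal $\alpha_k$ when $v>v_{\tan}$.

**Lemma 2 (Dual value).** *The series $\hat\alpha$ is Gevrey, and $W\approx\alpha^{[N]}(1/M)$. Moreover, each point of $\Omega$ has a complex neighborhood on which all $\alpha_k^s$, $k\ge1$, are holomorphic and bounded by $(Kk)^k$.*

*Proof.* In their respective cases, $\kappa_0'-\delta$ and $\kappa_0-\lambda$ have a simple zero at $\lambda_*$. For complex $|\eta|<c/N$, Rouché's theorem gives unique nearby zeros $\lambda_N^s$ of $\kappa'-\delta$ and $\lambda_N^a$ of $\kappa-\lambda$. They are holomorphic in $\eta$, real for real $\eta$, and equal to $\lambda_*+O(\eta)$. They agree with $\hat\lambda^s$ and $\hat\lambda^a$ modulo $\eta^N$.

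Apply (G2) to these zeros and to the values of $\kappa-\lambda\delta$ at them. Taking $N=k+1$ shows that the formal series are Gevrey. For general $N$, each function differs negligibly from the truncation of its series. The argument for $\lambda_N^s$ is uniform for complex $(\epsilon,v)$ near any point of $\Omega$, which proves the last assertion.

The maximizer in (17) is $\lambda_N^s$ if $\delta<\delta_{\tan}$ and $\lambda_N^a$ if $\delta>\delta_{\tan}$. This proves the claim on $W$ in those cases.

If $\delta=\delta_{\tan}$, the maximizer is $\max\{\lambda_N^s,\lambda_N^a\}$. When the two truncations coincide, the two zeros differ negligibly. Otherwise (G1) shows that, for $M\ge M_0$, the difference of the truncations has the sign of the first nonzero coefficient of $\hat\lambda^s-\hat\lambda^a$. In either event the maximizer differs negligibly from the zero selected by Definition 2. The objective is uniformly Lipschitz, so the claim follows. □

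## B THE CONVERSE

**Lemma 3 (Global certificate).** *For each $\lambda\in[\lambda_-,\lambda_+]$ there is a threshold $\bar t$, exponentially close to $t$ on $|x-v_*|\le r/2$, such that*

$$v+\lambda m[\bar t\,](v)\ge\kappa-(KN/M)^N\qquad(v\ge0).\tag{18}$$

*Proof.* For a constant $\gamma\in(0,1]$ to be chosen, put

$$w(x)=\min\{1,e^{\gamma M(|x-v_*|-r)}\},\qquad\bar t(x)=(1-w(x))t(x)+w(x)\epsilon x.$$

Thus $\bar t(x)=\epsilon x$ for $|x-v_*|\ge r$. The Lipschitz constant of $\bar t$ is $O(1+\gamma M)$. For small $\gamma$ and large $M$, the map $\bar T(x)=x+2\eta\bar t(x)$ is an increasing bijection, so (7) applies.

*Near $v_*$.* Let $|x-v_*|\le2r$, and write $u=\bar t-t=w\,(\epsilon x-t)$. Since $\log w$ is $\gamma M$-Lipschitz and $\bar T(x)-x=O(\eta)$,

$$u(\bar T(x))=u(x)+O((\gamma+\eta)w(x)).$$

Also $\bar T(x)-T(x)=O(\eta w(x))$. Hence $\bar t(\bar T(x))=t(T(x))+u(x)+O((\gamma+\eta)w(x))$.

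Up to this error, passing from $t$ to $\bar t$ adds the same number $u(x)$ to both thresholds in (6). Put $\zeta=\epsilon x-t_0=(x-v_\lambda)a(x)$, so that $u=w\zeta+O(\eta w)$. Since $H_M'=\phi+O(\eta)$ on bounded sets, integrating along this common shift gives

$$\mathcal E_{H_M}[\bar t\,](x)-\mathcal E_{H_M}[t](x)=\lambda\int_0^{w(x)}\zeta\,j_t(x,t_0+s\zeta)\,ds+O((\gamma+\eta)w(x)).\tag{19}$$

The implied constant is independent of $\gamma$.

If $r/2\le|x-v_*|\le2r$, then $|\zeta|\ge c$. By (3), the integrand is a factor bounded below by a positive constant times $\zeta(e^{(1-s)\zeta/x}-1)$. It is therefore at least $c(1-s)$, and the integral is at least $cw(x)/2$. Fix $\gamma$ so small that (19) is nonnegative in this range for large $M$.

If $|x-v_*|\le r/2$, then (19) is $O(w(x))=O(e^{-\gamma rM/2})$. Together with (7) and (16), these two cases prove (18) for $|v-v_*|\le3r/2$.

*Away from $v_*$.* For $v>0$ with $|v-v_*|\ge3r/2$, the preimage of $v$ under $\bar T$ is $x=v/(1+2\eta\epsilon)$. Thus

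$$m[\bar t\,](v)=H_M\Big(\frac{\frac12-\epsilon v}{\sqrt v}\Big)-e^\epsilon H_M\Big(\frac{-\frac12-\epsilon x}{\sqrt v}\Big).$$

For small $v$, Markov's inequality and $\mathbb E(\sqrt MU_1)^4\le3$ give $m[\bar t\,](v)\ge1-768(1+e^\epsilon)v^2$. Directly, $m[\bar t\,](0)=1$. Hence $v+\lambda m[\bar t\,](v)\ge\lambda\ge\kappa$ on a fixed interval $[0,v_1]$. Since $m[\bar t\,]\ge-e^\epsilon$, inequality (18) also holds on a fixed interval $[v_2,\infty)$.

On the remaining compact set, $m[\bar t\,]=g+O(\eta)$. The function $v+\lambda g(v)$ equals $\lambda$ at $0$ and is strictly concave on $[0,v_c]$. On $[v_c,\infty)$ it is strictly convex, with minimum $\kappa_0$ at $v_\lambda$. It therefore exceeds $\min\{\lambda,\kappa_0\}$ at every $v\notin\{0,v_\lambda\}$. By compactness, the excess is bounded below on the remaining set, uniformly in $\lambda\in I$. Since $\kappa\le\min\{\lambda,\kappa_0\}+O(\eta)$, this proves (18). □

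*Proof of Theorem 2.* Take the maximizer $\lambda$ in (17). For feasible spherical noise, (18) gives

$$\mathbb EV\ge W+\lambda\{\delta-\mathbb E\,m[\bar t\,](V)\}-(KN/M)^N.\tag{20}$$

The term in braces is nonnegative. Apply Lemma 2 and multiply by $M$. □

## C THE ACHIEVABILITY BOUND

*Proof of Theorem 3.* For large $M$ we have $t/(\epsilon v_*)\in[0.9,1.1]$ on $|x-v_*|\le3r$. The points $x_n$ therefore increase in steps of order $\eta$, and $x_L\in[v_*+0.7r,\ v_*+1.2r]$. Extend $t$ continuously by constants outside $|x-v_*|\le3r$. Then $T$ is an increasing bijection.

**Step 1 (Privacy).** The density of $P_\lambda$ is $f=\mathcal Z^{-1}\sum_ne^{-n\epsilon}\mathbf 1_{\mathcal B_n}$, where $\mathcal Z$ is a normalizing constant. For any shift $h$,

$$\mathcal Z\{f-e^\epsilon f(\cdot-h)\}\le e^{-L\epsilon}\mathbf 1_{\mathcal B_L}+\sum_{n<L}e^{-n\epsilon}\mathbf 1_{\mathcal B_n\setminus(\mathcal B_{n+1}+h)}.$$

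A line parallel to $h$ meets $\mathcal B_n$ and $\mathcal B_{n+1}+h$ in intervals whose centers are $\|h\|$ apart. So $|\mathcal B_n\setminus(\mathcal B_{n+1}+h)|$ is nondecreasing in $\|h\|$. Integrating gives $D_\epsilon(P_\lambda\|(P_\lambda)_h)\le d(\lambda)$ for $\|h\|\le1$. By joint convexity, the noise of Algorithm 1 has divergence at most $\xi+(1-\xi)d(\lambda)=\delta$.

**Step 2 (Concentration).** By (9) and (12),

$$\log\frac{\pi_{n+1}}{\pi_n}=-\epsilon+\frac M2\log\Big(1+\frac{2\eta t(x_n)}{x_n}\Big)=-\frac{(x_n-v_\lambda)a(x_n)}{x_n}+O(\eta).$$

Fix $s>0$. For large $M$, every step away from $v_\lambda$ beyond distance $s/2$ reduces the weight by a fixed factor. Reaching distance $s$ takes a number of such steps proportional to $M$. Hence $\pi_n\le e^{-c_sM}$ whenever $|x_n-v_\lambda|\ge s$. In particular, $\pi_0$ and $\pi_L$ are negligible.

Under $\mathrm{Unif}(\mathcal B_n)$ we have $\Pr(V\le x_n-s)=(1-s/x_n)_+^{M/2}$. Thus $P_\lambda(|V-v_\lambda|\ge2s)$ is exponentially small for every fixed $s$.

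**Step 3 (Tightness of the dual bound).** Since $T$ increases and $T(x_n)=x_{n+1}$, the definition of $S_t$ gives

$$\mathcal B_n\setminus(\mathcal B_{n+1}+e_1)\subset S_t,\qquad S_t\cap(\mathcal B_{n+1}+e_1)\subset\mathcal B_n.$$

Consequently,

$$|\mathcal B_n\setminus(\mathcal B_{n+1}+e_1)|=|S_t\cap\mathcal B_n|-|S_t\cap(\mathcal B_{n+1}+e_1)|.\tag{21}$$

Multiply by $e^{-n\epsilon}/\mathcal Z$ and sum over $n<L$. Comparison with $\mathbb E\,m[t](V)=P_\lambda(S_t)-e^\epsilon(P_\lambda)_{e_1}(S_t)$ gives

$$0\le d(\lambda)-\mathbb E\,m[t](V)\le\pi_L+e^\epsilon\pi_0.$$

Both $V$ and $m[t](V)$ are uniformly bounded under $P_\lambda$. By (7), (16) and Step 2,

$$\mathbb E_{P_\lambda}V+\lambda d(\lambda)\approx\kappa(\lambda).\tag{22}$$

Near $v_\lambda$ we also have $m[t](v)=j(v,t_0(v))+O(\eta)$. Hence $d(\lambda)=g(v_\lambda)+o(1)$, uniformly in $\lambda$ and $N$.

**Step 4 (Calibration).** The function $d$ is continuous, and $d(\lambda_+)<\delta$ by Appendix A.3. If $d(\lambda_-)>\delta$, the root required by Algorithm 1 exists. By (22), its noise has mean energy $\approx\kappa(\lambda)-\lambda\delta$.

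Otherwise, Appendix A.3 forces $\delta\ge\delta_{\tan}$, so $\kappa(\lambda)=\lambda$ at $\lambda=\lambda_-$. The mean energy is then

$$(1-\xi)\,\mathbb E_{P_\lambda}V\approx(1-\xi)\lambda(1-d(\lambda))=\lambda(1-\delta)=\kappa(\lambda)-\lambda\delta.$$

In both cases $\kappa(\lambda)-\lambda\delta\le W$, and Lemma 2 completes the proof. □

## D DIVERGENCE OF THE SERIES

Call a series $\sum b_k\eta^k$ *subfactorial* if $|b_k|^{1/k}=o(k)$.

**Lemma 4 (One divergent case).** *The series $\hat\alpha^s$ is not subfactorial at $(\epsilon,v)=(0,1)$.*

*Proof.* Take $\epsilon=0$ and $\delta=g(1)$. Since $g(1)-g'(1)=2\Phi(\frac12)-1+\frac12\phi(\frac12)<1$, we have $\delta<\delta_{\tan}$.

By (9), $t$ has a simple zero $x_\lambda=v_\lambda+O(\eta)$, continuous in $\lambda$. This zero is a fixed point of $T$. Let $Z$ be uniform on the centered ball $\mathcal B$ of radius $\sqrt{Mx_\lambda}$. Its largest divergence over shifts of length at most one is

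$$d=\frac{|\mathcal B\setminus(\mathcal B+e_1)|}{|\mathcal B|}=\Pr(|Z_1|\le\tfrac12).$$

Identity (21), with both balls equal to $\mathcal B$, gives $d=\mathbb E\,m[t](V)$. The energy concentrates exponentially at $x_\lambda$, so (22) and Step 4 of Appendix C apply to this noise. The ball with $d=\delta$ is unique and does not depend on $N$. Together with (20), this shows that its mean energy $b_M$ has asymptotic series $\hat\alpha$.

That ball has squared radius $(M+2)b_M$. Its first coordinate has the same law as a coordinate of the uniform distribution on the sphere of equal radius in $\mathbb R^{M+2}$. Hence

$$\frac\delta2=\omega_{M+2}\,G\Big(\frac1{2\sqrt{b_M}},\frac\eta{1+2\eta}\Big),\qquad\omega_{M+2}=\frac{\omega_M}{(1-\eta)\sqrt{1+2\eta}}.$$

Taking logarithms and asymptotic series gives $\hat\mu=F(\hat\alpha,\eta)$, where $F$ is holomorphic near $(1,0)$.

Suppose $\hat\alpha$ were subfactorial, and fix $R>0$. Then $\sum_{1\le i\le k}|\alpha_i|(R/k)^i\to0$ as $k\to\infty$, by domination by the summable sequence $|\alpha_i|(R/i)^i$. For large $k$, the function $F(\alpha^{[k+1]}(\eta),\eta)$ is therefore uniformly bounded on $|\eta|\le R/k$. Cauchy's estimate gives $|\mu_k|\le K(k/R)^k$.

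Since $R$ is arbitrary, $\hat\mu$ would be subfactorial. This contradicts (5) and $|B_{2k}|\ge2(2k)!/(2\pi)^{2k}$. □

**Lemma 5 (Propagation).** *Let $b_k$, $k\ge1$, be functions on a real interval. Suppose each point is the center of a disc on which they all extend holomorphically with $|b_k|\le(Kk)^k$, where $K$ may depend on the disc. If the series is subfactorial on a set of positive measure, then it is subfactorial on the whole interval.*

*Proof.* Take such a disc $\mathbb D$ that meets the set in positive measure. Egorov's theorem gives a compact real set $E\subset\mathbb D$ of positive length on which $|b_k|\le(s_kKk)^k$, where $1\ge s_k\to0$.

A real set of positive length is nonpolar. So the harmonic measure $\omega(z)$ of $E$ in the connected domain $\mathbb D\setminus E$ is positive. The two-constant theorem (Ransford, 1995, §4.3) says that a holomorphic function bounded by $1$ on $\mathbb D$ and by $s\le1$ on $E$ is bounded by $s^{\omega(z)}$ at $z$. Thus $|b_k(z)|\le(s_k^{\omega(z)}Kk)^k$, and the series is subfactorial throughout $\mathbb D$. A finite chain of overlapping discs reaches any point of the interval. □

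*Proof of Theorem 4.* By Lemma 2, Lemma 5 applies to $\alpha_k^s$ along the half-line $\{(\epsilon,1):\epsilon\ge0\}\subset\Omega$. By Lemma 4, the series is not subfactorial at $(\epsilon,1)$ for almost every $\epsilon$.

For each such $\epsilon$, apply Lemma 5 along $v>v_c(\epsilon)$. The series is not subfactorial for almost every $v$. Since $v\mapsto g(v)$ is a diffeomorphism, Fubini's theorem finishes the proof. □

## E THE GAP OF GENERALIZED GAMMA NOISE

*Proof of Theorem 5.* At $\lambda=\lambda_*$, put $x=v_0e^{2\sigma}$ and define

$$\Psi(\sigma)=\frac{\epsilon x}{t_0(x)},\qquad\Xi=\Psi'(0)\Psi'''(0)-\Psi''(0)^2.$$

**Step 1 ($\Xi\ne0$ almost everywhere).** Write $\Psi=(1-b/\epsilon)^{-1}$, where $b(\sigma)=(x-v_0)a(x)/x$. With derivatives taken at $0$,

$$\epsilon^4\Xi=2b'^4+2\epsilon b'^2b''+\epsilon^2(b'b'''-b''^2).$$

The right side is analytic on the connected set $\Omega$. It is positive at $\epsilon=0$, because $b'=2a(v_0)>0$. Its zero set therefore has measure zero. Fix a budget with $\Xi\ne0$.

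**Step 2 (A small gap forces small slack).** If the conclusion fails, then along a sequence of dimensions there is feasible generalized gamma noise with

$$\mathbb EV\le\mathcal V_M(1)/M+o(\eta^3).$$

Pass to a subsequence on which its shape converges in $\mathcal K$. Take $N=4$ and the maximizer $\lambda=\lambda_*+O(\eta)$ in (17).

Let $f$ be the noise density and $\ell(z)=\log\{f(z)/f(z-e_1)\}$. The event $\{\ell>\epsilon\}$ attains $D_\epsilon(P\|P_{e_1})$, which is at most $\delta$. Since $\mathcal V_M(1)/M=W+O(\eta^4)$, inequality (20) gives

$$\mathbb E\big[|1-e^{\epsilon-\ell(Z)}|\,;\ Z\in S_{\bar t}\,\triangle\,\{\ell>\epsilon\}\big]=D_\epsilon(P\|P_{e_1})-\mathbb E\,m[\bar t\,](V)=o(\eta^3).\tag{23}$$

**Step 3 (Small slack forces close thresholds).** Write $f(z)\propto e^{-M\psi(v)}$ with $v=\eta\|z\|^2$. For a suitable scale $\bar v$ and $\nu=\rho M/p$,

$$2v\psi'(v)=1-\rho+\rho(v/\bar v)^{p/2},\qquad\nu(V/\bar v)^{p/2}\sim\mathrm{Gamma}(\nu,1).$$

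Stirling's formula gives $\mathbb EV=\bar v(1+O(\eta))$, so $\bar v=v_0+O(\eta)$. It also shows that the density of $\sqrt M(V-v_0)$ is bounded below by a positive constant on $[-1,1]$.

With $y=\frac12-z_1$,

$$\ell=M\{\psi(v+2\eta y)-\psi(v)\}=2y\psi'(v)+O(\eta).$$

This holds uniformly for bounded complex $y$ and for $v$ in a fixed disc about $v_0$. On a smaller disc, the equation $\ell=\epsilon$ therefore has a holomorphic solution $y=\tilde t(v)=\epsilon/(2\psi'(v))+O(\eta)$.

For real $v$ near $v_0$ and bounded real $y$, both $\partial_y\ell$ and the conditional density of $y$ given $V=v$ are bounded below by positive constants. The values of $y$ between $\tilde t(v)$ and $\bar t(v)$ lie in the symmetric difference in (23). They contribute at least $c(\tilde t(v)-\bar t(v))^2$ to the conditional expectation. Since $\bar t-t$ is exponentially small near $v_0$,

$$\int_{-1}^1\big[(\tilde t-t)(v_0+s\sqrt\eta)\big]^2\,ds=o(\eta^3).$$

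**Step 4 (Contradiction).** Expand $(\tilde t-t)(v_0+s\sqrt\eta)$ through degree three in $s$. The remainder is $O(\eta^2)$. All norms on cubic polynomials are equivalent, so

$$\eta^{k/2}(\tilde t-t)^{(k)}(v_0)=o(\eta^{3/2})\qquad(0\le k\le3).$$

These four derivatives therefore tend to zero. For the limiting shape $(\rho,p)$, this gives $\Psi(\sigma)=1-\rho+\rho e^{p\sigma}+O(\sigma^4)$. Then $\Xi=(\rho p)(\rho p^3)-(\rho p^2)^2=0$, a contradiction. □
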